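# Generalization with Atom-Variables Is Not Computable over Finite Signatures with an Associative Symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nominal language with atom-variables, an expression is more general than another if its set of ground instances contains that of the other. A weakly complete generalization algorithm has been proposed for this language modulo associativity (A), commutativity (C) and both (AC), together with a post-processing step intended to make it complete.

We prove that completeness is unattainable over every finite signature with an A or AC symbol. No procedure, terminating or not, outputs only generalizations and outputs a least general generalization (lgg) whenever one exists. The existence of an lgg is undecidable, and so is the generality order itself. These results hold for linear inputs without permutations, even when the associative symbol is the only function symbol.

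We also classify the generality order over all finite signatures of free, A, C and AC symbols that contain a symbol of arity at least two. It is $\Pi^p_2$-complete if all symbols are free, coNEXPTIME-complete if some symbol is commutative and none is associative, and $\Pi^0_1$-complete otherwise.

## 1 Introduction

To generalize two expressions is to find a third one that has both as instances and is as specific as possible [14]. For example, $f(X,Y)$ generalizes $f(a,a)$ and $f(b,b)$, but $f(X,X)$ retains more of what they share. Modulo A, C and AC there may be several best answers. Finite complete sets of them can be computed for first-order terms [1] and for higher-order patterns [5].

For nominal terms with concrete atoms, best answers may fail to exist even without axioms [2]. Schmidt-Schauß and Nantes-Sobrinho [15] removed this obstacle by using *atom-variables* and comparing expressions by their ground instances. Nantes-Sobrinho, Schmidt-Schauß, Baumgartner and Kutsia [11] carried the approach over to A, C and AC. Their algorithm is designed to be *weakly* complete, meaning that its answers may lack some freshness constraints. They propose to recover these constraints by a post-processing step, based on a test for inclusion of instance sets.

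The goal behind this work is a sound and complete algorithm for generalization with binders and equational theories. It looks reachable, since the axioms preserve size and ground matching is decidable. We show that it cannot be reached when the signature is finite and contains an associative symbol.

**Contributions.** Our main result, Theorem 9, concerns every finite signature with an A or AC symbol. The generality order and the existence of an lgg are undecidable. No sound procedure finds an lgg on all inputs that have one. In particular, complete sets of generalizations cannot even be enumerated, so no effective post-processing turns a sound algorithm into a sound and complete one.

Undecidability of the order does not by itself give the results on lggs, since an algorithm might return an lgg in a form that we cannot recognize. We therefore construct inputs whose lggs, however they are written, pass a decidable test. If the inputs encode a solvable tiling problem, no generalization passes it.

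Theorem 10 gives the complexity of the order for the remaining finite signatures with a symbol of arity at least two. It also shows that the order becomes decidable, even with A and AC symbols, if one free unary symbol is reserved for ground instances.

**Related Work.** Inclusion of word pattern languages is undecidable [9, 4]. Those proofs use repeated variables to express word equations, and they suggest that our order is undecidable modulo A for non-linear terms. They do not cover AC or linear terms. In our reduction, freshness constraints take the place of repeated variables.

Several ideas come from earlier work. Simulating a union of patterns by one padded pattern goes back to [9] for words and [10] for trees. Using data values as pointers, and listing the possible defects of an encoding, is familiar from register automata [12] and queries on data trees [3, 6]. Encoding logical choices by constraints on atom-variables appears in [16]. To our knowledge, the results on lggs and the classification of the nominal generality order are new.

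## 2 Preliminaries

We use the languages and the semantics of [11]. Throughout, $\Sigma$ is a fixed **finite** signature. Each symbol is either free, or binary and declared A, C or AC. "Associative" means A or AC.

### 2.1 $\mathrm{NL}_a$: Ground Terms modulo the Axioms

Ground terms are built from an infinite set of atoms $a,b,\dots$ by
$$U ::= a \mid g(U_1,\dots,U_n)\mid \lambda a.U .$$
The set of free atoms of $U$ is $\mathrm{fa}(U)$, and $a\#U$ means $a\notin \mathrm{fa}(U)$. The relation $\approx$ is the congruence generated by $\alpha$-conversion and the axioms. We call $U$ a *renaming* of $V$, written $U\sim V$, if $U\approx\pi\cdot V$ for a permutation $\pi$ of atoms.

Positions and subterms refer to the unflattened syntax tree. The *size* $|U|$ counts occurrences of function symbols and binders, so the terms of size $0$ are the atoms. Up to permutation, there are finitely many ground terms of each size.

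For an associative symbol $f$, every term is an $f$-product of terms not headed by $f$, called its *factors*. By a factor we always mean an occurrence. We use three standard facts.

- **(F1)** Equivalent terms have the same head, size and free atoms.
- **(F2)** $\lambda a.U\approx\lambda b.V$ iff $a\#\lambda b.V$ and $U\approx(a\ b)\cdot V$.
- **(F3)** Terms with the same head symbol are equivalent iff their arguments are pairwise equivalent. For an associative head we compare factors instead. For a C or AC head we may first reorder them.

These facts follow from the normal form obtained by using de Bruijn indices for bound atoms, flattening and sorting. The normal form also decides $\approx$ in polynomial time.

Given a symbol $e$ of arity at least two, we encode a number $j\ge1$ and a list of atoms by
$$\langle j;\,\rangle=\lambda z_1\dots\lambda z_j.z_1,\qquad \langle j;a_1,\dots,a_n\rangle=\lambda z.\,e(a_1,\langle j;a_2,\dots,a_n\rangle,z,\dots,z),$$
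where the bound atoms are distinct and new. The free atoms of this term are the $a_i$. Since an atom is never equivalent to an abstraction, its equivalence class determines $j$ and the list.

### 2.2 $\mathrm{NL}_A$: Terms with Atom-Variables

Terms are built from atom-variables $A,B,\dots$ and term-variables $X,Y,Z,\dots$ by
$$s::=W\mid\pi\cdot X\mid g(s_1,\dots,s_n)\mid\lambda W.s,\qquad W::=\pi\cdot A,\qquad \pi::=\mathit{id}\mid(W_1\ W_2)\circ\pi .$$
The *suspensions* $\pi\cdot A$ and $\pi\cdot X$ are leaves of size $0$. A *freshness context* $\nabla$ is a finite set of constraints $W\#s$. A *term-in-context* is a pair $(\nabla,r)$. It is *linear* if no term-variable occurs twice in $r$.

The *shape* of a term is obtained by erasing the names at binders and replacing all atoms and suspensions at leaves by $\bullet$. Shapes are compared modulo the axioms. Equivalent ground terms have the same shape.

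## 3 The Semantics of Terms-in-Context

**Definition 1 (Semantics).** An *interpretation* $\rho$ maps atom-variables to atoms and term-variables to ground terms. It acts homomorphically, so binders may capture atoms. We write $\rho\models\nabla$ if all constraints of $\nabla\rho$ hold. The set of *instances* of $R=(\nabla,r)$ is
$$[\![R]\!]=\{U\mid U\approx r\rho\text{ for some }\rho\models\nabla\}.$$

This set is closed under renaming. We restrict interpretations to the finitely many variables under discussion.

**Lemma 2 (Monotonicity).** Let $\rho\models\nabla$, and let $K$ be a set of atoms containing no value of an atom-variable. Suppose that $\rho'$ agrees with $\rho$ on atom-variables and $\mathrm{fa}(X\rho')\subseteq \mathrm{fa}(X\rho)\cup K$ for all $X$. Then $\rho'\models\nabla$.

*Proof.* Every $W\rho$ is the value of an atom-variable. So it lies outside $K$, and all permutations in $\nabla\rho$ fix $K$ pointwise. For each constraint $W\#q$, induction on $q$ gives $\mathrm{fa}(q\rho')\subseteq \mathrm{fa}(q\rho)\cup K$. ∎

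**Lemma 3 (Membership).** Deciding whether $U\in[\![(\nabla,r)]\!]$ is in NP.

*Proof.* By Lemma 2, term-variables that do not occur in $r$ may be sent to $\lambda a.a$. The others have values of size at most $|U|$. Guess the interpretation and check it. ∎

Freshness contexts are conjunctions, but they can simulate disjunctions.

**Definition 4 (Conditions).** A *condition* is a formula built with $\wedge$ and $\vee$ from literals $A=B$, $A\ne B$ and $A\#X$. For a condition $\varphi$, the set $[\![(\varphi,r)]\!]$ is defined as in Definition 1.

**Lemma 5 (Conditions as contexts).** From $(\varphi,r)$ one can compute in polynomial time a permutation-free context $\nabla$ with $[\![(\nabla,r)]\!]=[\![(\varphi,r)]\!]$.

*Proof.* Write $C\in\{B_1,\dots,B_n\}$ for the constraint $C\#\lambda B_1\dots\lambda B_n.C$, which holds iff $C$ has the value of some $B_i$. Take new atom-variables $N$, $P_\psi$ for each subformula $\psi$, and $C_\psi$ for each literal $\psi$. Let $\nabla$ consist of the following constraints.

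- $N\#P_\varphi$, and $N\#A$ for every atom-variable $A$ of $\varphi$.
- $P_\psi\in\{N,P_{\psi_1},P_{\psi_2}\}$ for $\psi=\psi_1\vee\psi_2$.
- $P_\psi\in\{N,P_{\psi_1}\}$ and $P_\psi\in\{N,P_{\psi_2}\}$ for $\psi=\psi_1\wedge\psi_2$.
- $C_\psi\in\{A,P_\psi\}$ and $C_\psi\in\{A,N\}$ for a literal $\psi$ with left side $A$.
- $C_\psi\in\{N,B\}$, $C_\psi\#B$ or $C_\psi\#X$, according as $\psi$ is $A=B$, $A\neq B$ or $A\#X$.

Suppose that $\nabla$ holds. For a literal, $P_\psi\ne N$ forces $C_\psi=A$, and hence $\psi$. By induction, $P_\psi\neq N$ implies $\psi$ for every subformula. Thus $\varphi$ holds.

Conversely, suppose that $\varphi$ holds, and take distinct new atoms $n,o$. Send $N$ to $n$. If $\psi$ is false, send $P_\psi$ and $C_\psi$ to $n$. If $\psi$ is true, send $P_\psi$ to $o$ and $C_\psi$ to the value of $A$. All constraints are then satisfied. ∎

From now on we treat $(\varphi,r)$ as a term-in-context.

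**Definition 6 (Frames and patterns).** A *frame* is a permutation-free term in which no variable of either kind occurs twice, counting binders. A *pattern* is a pair $(\varphi,p)$ of a condition and a frame. An instance of a frame $p$ is an element of $[\![(\emptyset,p)]\!]$.

The *diagram* of a sequence $U_1,\dots,U_n$ of ground terms consists of frames $u_1,\dots,u_n$ and a condition. The frames arise by replacing each atom occurrence, including binders, by a new atom-variable. The condition states which occurrences carry equal atoms and which carry different ones. Its solutions give exactly the sequences $\pi\cdot U_1,\dots,\pi\cdot U_n$.

## 4 Generalization and Subsumption Problems

**Definition 7 (Generalization, lgg).** A term-in-context $R$ is a *generalization* of $S$ and $T$ if $[\![S]\!]\cup[\![T]\!]\subseteq[\![R]\!]$. It is an *lgg* if, in addition, $[\![R]\!]\subseteq[\![R']\!]$ for every generalization $R'$. A set of generalizations is *complete* if, for every generalization $R'$, it has a member $R$ with $[\![R]\!]\subseteq[\![R']\!]$.

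If an lgg exists, every complete set contains one. In [11] the two inputs share their context. Our inputs will have disjoint variables and satisfiable contexts, so their contexts can be merged without changing the semantics.

Deciding the generality order is the *subsumption problem*:

> **Given:** Terms-in-context $S$ and $R$.
>
> **Decide:** Whether $[\![S]\!]\subseteq[\![R]\!]$.

**Example 8 (Subsumption without a matcher).** Let $\Sigma$ consist of one A symbol $f$, and consider, with empty contexts,
$$s=f(A_1,A_2,X,\lambda B.Y,A_3),\qquad r=f(Z_1,C,\lambda D.Y',Z_2).$$
Every factor of a ground term is an atom or an abstraction. In an instance of $s$, the first abstraction factor has at least two atoms before it and a factor after it. So every instance of $s$ is an instance of $r$. Yet no substitution turns $r$ into $s$, because $C$ cannot be sent to $X$. The matching-based test TIC-subset of [11] therefore misses this inclusion.

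A *sound procedure* is an algorithm that, given two terms-in-context, prints a finite or infinite list of generalizations of them. It need not terminate.

**Theorem 9 (Non-computability).** Let $\Sigma$ be finite and contain an A or AC symbol. The following hold, already for linear, permutation-free inputs.

1. Subsumption is $\Pi^0_1$-complete.
2. It is undecidable whether two terms-in-context have an lgg.
3. No sound procedure prints an lgg on every input that has one. In particular, none prints a complete set on every input.

**Theorem 10 (Decidable cases).** Let $\Sigma$ be finite and contain a symbol of arity at least two.

1. If all symbols are free, subsumption is $\Pi^p_2$-complete.
2. If there is a C symbol and no associative symbol, subsumption is coNEXPTIME-complete.
3. If $g\in\Sigma$ is free and unary, subsumption restricted to inputs without $g$ is $\Pi^p_2$-complete, whichever of A, C and AC the other symbols satisfy.

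## 5 Associative Symbols: A Reduction from Periodic Tiling

Fix an associative symbol $f$, written infix as $*$. Products and factors refer to $f$, and the encodings of Section 2.1 use $e=f$.

A *tile set* is a finite set $\mathcal D=\{1,\dots,m\}$ whose elements have a colour on each of the sides north, east, south and west. A *periodic tiling* is a map $\mathbb Z^2\to\mathcal D$ in which adjacent sides have equal colours, and which has periods $(q,0)$ and $(0,q)$ for some $q\geq1$. We use the theorem of Gurevich and Koryakov [7] (see also [8]): *the halting problem is many-one reducible to the existence of a periodic tiling.*

We may assume that **opposite sides of each tile have different colours**. To ensure this, replace each tile by two copies indexed by $\epsilon\in\{0,1\}$. Pair the north and east colours with $\epsilon$, and the south and west colours with $1-\epsilon$. This superimposes a chessboard and does not affect the existence of a periodic tiling.

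**Idea of the construction.** We encode periodic tilings by ground terms called grids. Finitely many patterns describe all terms that are not grids. From these we build $S$ and $T$ such that $[\![S]\!]\subseteq[\![T]\!]$ iff there is no grid. A grid may be arbitrarily large. However, a linear generalization that has the shape of $T$ and accommodates a grid must also have a *small* instance outside $[\![T]\!]$, and this can be detected.

### 5.1 Grids and Their Defects

A *cell* is a term equivalent to $\langle d;a_1,a_2,a_3,a_4\rangle$, where $d\in\mathcal D$ and the atoms are distinct. We call $d$ its tile and the atoms its north, east, south and west *ports*. Write $c\rightarrow c'$ if the east port of $c$ is the west port of $c'$. Write $c\uparrow c'$ if the north port of $c$ is the south port of $c'$.

**Definition 11 (Grid).** A ground term is a *grid* if it has the following properties.

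- **(G1)** All its factors are cells.
- **(G2)** If an atom is a port of two different factors, then it lies on opposite sides of them, and these sides have the same colour.
- **(G3)** If factors satisfy $c\rightarrow c_1\uparrow c_2$ and $c\uparrow c_3\rightarrow c_4$, then $c_2$ and $c_4$ are the same factor.
- **(G4)** Every port of a factor is free in another factor.

Being a grid is invariant under renaming.

**Lemma 12.** A grid exists iff $\mathcal D$ has a periodic tiling.

*Proof.* In a grid, every factor has a neighbour on each side, by (G4) and (G2). This neighbour is unique, since two of them would share an atom on the same side. Thus $\rightarrow$ and $\uparrow$ are the graphs of permutations $\xi$ and $\eta$ of the finite set of factors. They commute by (G3). Fix a factor $c$ and place the tile of $\xi^x\eta^y(c)$ at $(x,y)$. By (G2), this is a tiling, and it is periodic.

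Conversely, a periodic tiling gives a tiled $q\times q$ torus with $q\ge3$. Assign a different atom to each edge of the torus, and multiply the resulting cells in any order. ∎

We now list the defects. Let $\kappa$ be the largest size of a cell. To *pad* frames $u_1,\dots,u_n$ is to form all frames
$$Y_0*u_1*Y_1*\dots*u_n*Y_n,$$
with new variables $Y_j$, any subset of which may be omitted. Each choice gives a separate pattern, and the condition of a diagram is retained. Let $P_i=(\varphi_i,p_i)$, for $1\le i\le k$, be the following patterns, with pairwise disjoint variables.

- **Kind 1.** The padded diagram of each ground term of size at most $\kappa$ that is neither a cell nor headed by $f$. Also the paddings of each frame of size $\kappa+1$ not headed by $f$, with a true condition.
- **Kind 2.** The padded diagram of each sequence of at most five cells whose product violates (G2) or (G3).
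- **Kind 3.** For each tile $d$ and side $x$, the padded diagram of a cell with tile $d$. We add $A\#Y_j$ for each padding variable present, where $A$ stands for the port on side $x$.

Since $\Sigma$ is finite, this list is finite up to the names of variables, and it is computable from $\mathcal D$. Every $p_i$ has at most $11$ factors.

**Lemma 13 (Defects).**

1. A ground term is a grid iff it lies in no $[\![P_i]\!]$.
2. Every ground term is an instance of some frame $p_i$.
3. Let $F$ be a nonempty set of factors of a grid, and let $1\le i\le k$. There is a set $F'\supseteq F$ of at most $2|F|$ factors of that grid whose product, in any order, is not in $[\![P_i]\!]$.

*Proof.* (1) A term of size greater than $\kappa$ is an instance of a frame of size $\kappa+1$ with the same head. To see this, keep a prefix-closed set of $\kappa+1$ non-atom nodes and put term-variables below it. No instance of such a frame is a cell. So Kind 1 describes exactly the terms violating (G1).

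Among products of cells, a violation of (G2) or (G3) involves at most five factors and persists when factors are added. These violations are described by Kind 2. Violations of (G4) are described by Kind 3.

(2) By (1), only grids need to be considered. A grid is an instance of a frame $u_1*Y_1$ of Kind 3.

(3) Every subproduct of a grid satisfies (G1)–(G3). So $F'=F$ works for Kinds 1 and 2. Suppose that $P_i$ is of Kind 3, for tile $d$ and side $x$. For each member of $F$ with tile $d$, add its neighbour on side $x$. These neighbours do not have tile $d$, because opposite sides of $d$ have different colours. Hence every cell of $F'$ with tile $d$ shares its port on side $x$ with another cell of $F'$. ∎

### 5.2 The Two Inputs

A *box* is a ground term $\lambda a.f(b,\lambda a'.U)$, where $a,b,a'$ are atoms. Its *content* is $U$, and it is *marked* if $a=b$. By (F2) and (F3):

> **(B)** If two boxes are renamings of each other, then both or neither are marked, and their contents are renamings of each other.

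Put $p_0=X$. Using new variables, define
$$\begin{aligned}
\mathrm{box}_i&=\lambda A_i.f(B_i,\lambda C_i.p_i) &&(0\le i\le k),\\
\mathrm{slot}_i&=\lambda D_i.(\mathrm{box}_i*Y_{i,1}*\dots*Y_{i,i}) &&(1\le i\le k),\\
\mathrm{slot}_0&=\lambda D_0.(\mathrm{box}_0*H_1*\dots*H_k),\\
t&=Z_0*\mathrm{slot}_1*Z_1*\dots*\mathrm{slot}_k*Z_k,\\
s&=t'*\mathrm{slot}_0*t''.
\end{aligned}$$
Here the $H_j$ are atom-variables. The terms $t'$ and $t''$ are copies of $t$ in which every variable, of either kind, is replaced by a new atom-variable. Both $s$ and $t$ are frames.

Let $\Psi$ state that $\mathrm{box}_0$ is marked and that the copies of $\mathrm{box}_1,\dots,\mathrm{box}_k$ in $t'$ and $t''$ are unmarked. The inputs are
$$S=(\Psi,s),\qquad T=(\Phi,t),\qquad\text{where }\ \Phi=\bigvee_{i=1}^k(A_i=B_i\wedge\varphi_i).$$
Both conditions are satisfiable. We also need
$$T_0=\Big(\bigwedge_{i=1}^kA_i\ne B_i,\ t\Big),\qquad T_1=\Big(\bigvee_{i=1}^kA_i=B_i,\ t\Big).$$

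**Lemma 14.** Let $\rho\models\Psi$. Then $s\rho\in[\![T_0]\!]\cap[\![T_1]\!]$. Moreover, $s\rho\in[\![T]\!]$ iff $X\rho$ is not a grid.

*Proof.* Matching $t$ with $t'\rho$ and letting $Z_k$ absorb the remaining factors gives $s\rho\in[\![T_0]\!]$.

Suppose that $X\rho$ is an instance of $p_i$, with $i\geq1$. Match $\mathrm{slot}_i$ with $\mathrm{slot}_0\rho$, dividing the $k$ atoms $H_j\rho$ among its $i$ variables $Y_{i,j}$. Match $\mathrm{slot}_j$ with its copy in $t'\rho$ for $j<i$, and with its copy in $t''\rho$ for $j>i$. All gaps are nonempty and can be assigned to the variables $Z_j$. These matches combine because $t$ is a frame.

By Lemma 13(2), we obtain $s\rho\in[\![T_1]\!]$. If $X\rho$ is not a grid, Lemma 13(1) lets us choose $i$ and the match so that $\varphi_i$ holds. Then $s\rho\in[\![T]\!]$.

Conversely, let $s\rho\approx t\theta$ with $\theta\models A_i=B_i\wedge\varphi_i$. The abstraction $\mathrm{slot}_i\theta$ is equivalent to a slot of $s\rho$. The body of that slot is a product of one box and some atoms, so $\mathrm{box}_i\theta$ is a renaming of this box. By (B) the box is marked, and hence it is $\mathrm{box}_0\rho$. Therefore $X\rho\sim p_i\theta\in[\![P_i]\!]$, and $X\rho$ is not a grid. ∎

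### 5.3 Correctness Results

In the next two lemmas, $R$ may contain arbitrary permutations, constraints and auxiliary variables.

**Lemma 15 (Rigidity).** Let $R=(\nabla,r)$ satisfy $[\![T]\!]\subseteq[\![R]\!]\subseteq[\![(\emptyset,t)]\!]$. Then $R$ is linear and $r$ has the shape of $t$.

*Proof.* A *tower* is a term $\lambda z\dots\lambda z.z$ with zero or more binders, where $z$ is a new atom. The contexts of $T$ and $R$ are satisfiable. By Lemma 2, they remain satisfied when the term-variables are sent to any towers we choose.

First use towers without binders. We obtain an instance of $T$ of size $|t|$, so $|r|\le|t|$. We also obtain an instance of $R$ of size $|r|$, so $|t|\le|r|$. The first instance must therefore arise from $r$ by sending all its term-variables to atoms. Hence $r$ and $t$ have the same shape.

In particular, they have equally many occurrences of function symbols. Suppose that an instance of one of them by towers is also an instance of the other. Then the values used for the other contain no function symbols. So each occurrence of a term-variable contributes exactly one leaf.

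Define the *height* of a leaf as the number of consecutive binders directly above it. The multiset of heights is invariant under $\approx$. Call a leaf *high* if its height exceeds $|t|$. In an instance of $r$ or $t$, only leaves contributed by term-variables can be high.

Let $t$ have $n$ term-variables. Sending every term-variable of $r$ to a tower with $|t|+1$ binders shows that $r$ has at most $n$ occurrences of term-variables.

Now send the $j$-th term-variable of $t$ to a tower with $j(2|t|+1)$ binders. This gives $n$ high leaves whose heights differ pairwise by more than $|t|$. Two occurrences of one variable in $r$ give heights differing by at most $|r|=|t|$. So $r$ has at least $n$ distinct term-variables, and it is linear. ∎

Put $\beta=(k+1)|t|+22(\kappa+1)$. This number is computable from $\mathcal D$.

**Lemma 16 (A small additional instance).** Suppose that a grid exists. Let $R=(\nabla,r)$ be linear, let $r$ have the shape of $t$, and let $[\![S]\!]\subseteq[\![R]\!]$. Then some $V\in[\![R]\!]$ satisfies
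$$|V|\le\beta,\qquad V\notin[\![T]\!],\qquad V\notin[\![T_0]\!]\cap[\![T_1]\!].$$

*Proof.* After rearranging $r$ by the axioms, we may write
$$\begin{aligned}
r&=z_0*r_1*z_1*\dots*r_k*z_k,\\
r_i&=\lambda W_i.(b_i*y_{i,1}*\dots*y_{i,i}),\\
b_i&=\lambda W_i'.f(x_i,\lambda W_i''.q_i),
\end{aligned}$$
where the $z_j$, $y_{i,j}$ and $x_i$ are suspensions, and $q_i$ has the shape of $p_i$.

Take an instance $U$ of $S$ in which $X$ is sent to a grid. Choose $\rho\models\nabla$ with $r\rho\approx U$. The factors $r_i\rho$ correspond to $k$ different slots of $U$, and $b_i\rho$ is a renaming of the box in the corresponding slot. Consequently $x_i\rho$ is an atom and $b_i\rho$ is a box. At most one of these boxes is marked, and its content is then a grid. The unmarked ones have size at most $|t|$.

*Construction of $V$.* We change $\rho$ in two ways.

First, send each term-variable occurring among the $z_j$ and $y_{i,j}$ to a new atom. All these suspensions now denote atoms.

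Second, suppose that some $b_i\rho$ is marked. Let $v_1,\dots,v_n$ be the factors of $q_i$, so $n\le11$. Choose one factor of each $v_j\rho$. Apply Lemma 13(3) to this set of factors of the grid $q_i\rho$ and to $P_i$. We obtain a set $F'$ of at most $22$ cells.

If $v_j$ is not a term-variable suspension, then $v_j\rho$ is a single factor and belongs to $F'$. If $v_j=\pi\cdot Y$, delete from $Y\rho$ every factor whose image in $v_j\rho$ is outside $F'$. At least one factor remains.

Since $r$ is linear, these changes affect no other part of $r\rho$. The resulting interpretation $\rho'$ satisfies $\nabla$ by Lemma 2. Put $V=r\rho'$. The unmarked boxes are unchanged. If $b_i\rho'$ is marked, its content is the product of $F'$, so
$$q_i\rho'\notin[\![P_i]\!].\tag{1}$$
Counting the nodes of $r$, the unmarked boxes and the cells of $F'$ gives $|V|\le\beta$.

*All matches of $t$ with $V$.* Let $t\theta\approx V$. The term $V$ has exactly $k$ abstraction factors, namely the $r_i\rho'$. They correspond bijectively to the terms $\mathrm{slot}_j\theta$.

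The body of $r_i\rho'$ has exactly $i+1$ factors, and the body of $\mathrm{slot}_j\theta$ has at least $j+1$. So the bijection sends each $j$ to some $i\ge j$, and it must be the identity. The only non-atom factor in the body of $r_i\rho'$ is $b_i\rho'$. Hence
$$\mathrm{box}_i\theta\sim b_i\rho'\qquad(1\le i\le k).$$

By (B), whether $A_i\theta=B_i\theta$ holds does not depend on $\theta$. Thus $V$ cannot belong to both $[\![T_0]\!]$ and $[\![T_1]\!]$. If $A_i\theta=B_i\theta$, then $b_i\rho'$ is marked and $p_i\theta\sim q_i\rho'$. By (1), $\theta$ does not satisfy $\varphi_i$. So $\theta\not\models\Phi$, and $V\notin[\![T]\!]$. ∎

Call $R=(\nabla,r)$ *tight* if it is linear, $r$ has the shape of $t$, and all instances of $R$ of size at most $\beta$ lie in $[\![T]\!]$. **Tightness is decidable**, by Lemma 3 and the finiteness of $\Sigma$.

**Proposition 17.** The following are equivalent.

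- (a) $\mathcal D$ has no periodic tiling.
- (b) $[\![S]\!]\subseteq[\![T]\!]$.
- (c) $S$ and $T$ have an lgg.
- (d) $S$ and $T$ have a tight generalization.

When they hold, every lgg of $S$ and $T$ is tight.

*Proof.* Lemmas 12 and 14 give (a)$\Leftrightarrow$(b). If (b) holds, then $T$ is an lgg. Every lgg then has the same instances as $T$, and is tight by Lemma 15. This gives (c), (d) and the last assertion. Lemmas 12 and 16 give (d)$\Rightarrow$(a).

For (c)$\Rightarrow$(a), let $R$ be an lgg. The disjunction of the conditions of $T$ and $T_0$ defines a term-in-context with instance set $[\![T]\!]\cup[\![T_0]\!]$. By Lemma 14, both it and $T_1$ are generalizations. Therefore
$$[\![T]\!]\subseteq[\![R]\!]\subseteq[\![T]\!]\cup\big([\![T_0]\!]\cap[\![T_1]\!]\big).$$
By Lemma 15, $R$ is linear and its term has the shape of $t$. If a grid existed, Lemma 16 would contradict the second inclusion. ∎

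*Proof of Theorem 9.* The inputs $S$ and $T$ are computable from $\mathcal D$ and linear. By Lemma 5 they can be written without permutations. Subsumption is in $\Pi^0_1$ by Lemma 3. Statements 1 and 2 now follow from Proposition 17.

Suppose that a sound procedure prints an lgg whenever one exists. Run it on $S$ and $T$, and stop when it prints a tight term-in-context. By Proposition 17, this happens iff $\mathcal D$ has no periodic tiling. The complement of the halting problem would then be recursively enumerable, a contradiction. ∎

For AC, even two contexts over the same term cannot be compared.

**Corollary 18.** If $\Sigma$ is finite and contains an AC symbol, it is undecidable whether $[\![(\nabla_1,u)]\!]=[\![(\nabla_2,u)]\!]$.

*Proof.* Let $f$ be AC and $u=\mathrm{box}_0*\dots*\mathrm{box}_k$. Compare $(\Phi,u)$ with $(\Phi\vee A_0=B_0,u)$. If there is no grid, the content of a marked $\mathrm{box}_0$ lies in some $[\![P_i]\!]$. Exchanging boxes $0$ and $i$ shows that the two instance sets are equal. If there is a grid, put it into $\mathrm{box}_0$ and mark only that box. By (B), this instance separates the two sets. ∎

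## 6 The Decidable Cases of Subsumption

### 6.1 Small Counterexamples

In this subsection, $S=(\Delta,s)$ and $R=(\nabla,r)$ are arbitrary inputs.

**Lemma 19.** If $[\![S]\!]\not\subseteq[\![R]\!]$, there is $\rho'\models\Delta$ with $s\rho'\notin[\![R]\!]$ whose length, relative to the input, is

1. polynomial, if all symbols are free;
2. at most exponential, if no symbol is associative;
3. polynomial, if some free unary $g\in\Sigma$ does not occur in $r$.

*Proof.* Choose $\rho\models\Delta$ with $s\rho\notin[\![R]\!]$. By Lemma 2, we may assume that term-variables outside $s$ are sent to $\lambda a.a$. We replace the parts of $\rho$ that $r$ cannot inspect by short codes.

*Encoding.* For each $X$ in $s$, *keep* the following prefix-closed set of positions of $X\rho$.

- In case 1, keep $q$ if $pq$ is a position of $r$ for some position $p$ of $X$ in $s$.
- In case 2, keep the positions whose length is at most the depth of $r$.
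- In case 3, keep no position.

The number of kept positions satisfies the stated bound. Let $U_1,\dots,U_n$ be the subterms at the minimal positions that are not kept, taken over all $X$ in $s$. Let $F$ consist of the values of the atom-variables of $S$ and the atoms at kept positions, including binders. Let $\bar a_j$ list $\mathrm{fa}(U_j)\cap F$ without repetition, and put
$$K=\Big(\bigcup_j\mathrm{fa}(U_j)\Big)\setminus F .$$

Let $\bar b$ be a list of distinct atoms outside $K$, of the same length as $\bar a_j$. Define $U_j(\bar b)=\pi\cdot U_j$, where $\pi$ sends $\bar a_j$ to $\bar b$ and fixes $K$ pointwise. This is well defined up to $\approx$.

Define the *code* $\gamma_j(\bar b)$ by prefixing $\langle j;\bar b\rangle$ with vacuous binders, and in case 3 by then applying $g$. Choose all bound atoms outside $K$. Choose the numbers of binders so that all codes have the same size $L$, larger than the number of nodes of $s\rho$ outside the copies of the $U_j$. A value of $L$ polynomial in the input length and the number of kept positions suffices. The equivalence class of a code determines $j$ and $\bar b$.

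Obtain $\rho'$ by replacing each $U_j$ by $\gamma_j(\bar a_j)$. It has the required length, and $\rho'\models\Delta$ by Lemma 2.

*Decoding.* For a ground term $V$ in which no atom of $K$ occurs, let $h(V)$ result from replacing every subterm equivalent to a code $\gamma_j(\bar b)$ by $U_j(\bar b)$. These subterms are disjoint because they have equal size. The map $h$ has three properties.

- **(H1)** $\mathrm{fa}(h(V))\subseteq \mathrm{fa}(V)\cup K$.
- **(H2)** $h(\pi\cdot V)\approx\pi\cdot h(V)$ if $\pi$ fixes $K$ pointwise.
- **(H3)** If $V\approx V'$ and both avoid $K$, then $h(V)\approx h(V')$.

The first two follow from the definition by induction. For (H3), connect $V$ and $V'$ by single conversion steps through terms avoiding $K$. A step inside a code, or at its root, changes neither $j$ nor $\bar b$. An axiom step elsewhere commutes with $h$, since codes are headed by $\lambda$ or $g$. An $\alpha$-step elsewhere replaces $\lambda a.V_1$ by $\lambda b.(a\ b)\cdot V_1$, with $b\#V_1$ and $a,b\notin K$. The decoded terms are equivalent by (H1) and (H2).

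The only codes in $s\rho'$ are the inserted ones. Indeed, a subterm properly containing an inserted code has size greater than $L$, and every remaining subterm has size less than $L$. All permutations in $s\rho'$ fix $K$, so $h(s\rho')\approx s\rho$.

*The new instance is a counterexample.* Suppose that $s\rho'\approx r\theta$ with $\theta\models\nabla$. Since $s\rho'$ avoids $K$, we may rename atoms so that $\theta$ avoids $K$ too.

No code in $r\theta$ is rooted at a function symbol or binder of $r$. In case 1, equivalence preserves the positions of codes, and these are not positions of $r$. In case 2, it preserves their depths, which exceed the depth of $r$. In case 3, codes are headed by $g$.

Let $\theta'$ agree with $\theta$ on atom-variables, and put $Y\theta'=h(Y\theta)$. By the preceding paragraph and (H2), $r\theta'\approx h(r\theta)$. By (H1) and Lemma 2, $\theta'\models\nabla$. By (H3), $r\theta'\approx h(s\rho')\approx s\rho$. This contradicts $s\rho\notin[\![R]\!]$. ∎

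*Proof of the upper bounds in Theorem 10.* In cases 1 and 3, Lemmas 19 and 3 give membership in $\Pi^p_2$.

In case 2, guess $\rho'\models\Delta$ of exponential length and put $U=s\rho'$. We can decide $U\in[\![R]\!]$ deterministically in time exponential in the original input. Try all values for the atom-variables of $R$ among the atoms of $U$ and as many new atoms as there are variables. Also try all argument orders at the commutative nodes of $r$. There are exponentially many choices. For each, decomposition by (F2) and (F3) either fails or determines the values of the term-variables of $r$ up to $\approx$. Send the other term-variables to $\lambda a.a$ and check the result. Hence non-inclusion is in NEXPTIME. ∎

### 6.2 Matching Lower Bounds

For a symbol $e$ of arity at least two, define frames
$$w_1=\lambda M_1.N_1,\qquad w_{j+1}=\lambda M_{j+1}.e(N_{j+1},w_j,\dots),$$
where the $M_j$, the $N_j$ and any further arguments are new atom-variables. A *word of length $\ell$* is an instance of $w_\ell$. Its $j$-th *bit* is $1$ iff $M_j$ and $N_j$ have the same value. As in (B), the bits are well defined and invariant under renaming. A propositional formula about bits becomes a condition once negations are pushed inwards.

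**Lemma 20.** In cases 1 and 3 of Theorem 10, subsumption is $\Pi^p_2$-hard.

*Proof.* Given a quantified Boolean formula $\forall x_1\dots x_\ell\,\exists y_1\dots y_n\,\psi$, translate $x_j$ into $M_j=N_j$. Translate each $y_j$ into an equation between two new atom-variables. Let $\varphi$ be the resulting condition. The formula is true iff $[\![(\emptyset,w_\ell)]\!]\subseteq[\![(\varphi,w_\ell)]\!]$. ∎

**Lemma 21.** In case 2 of Theorem 10, subsumption is coNEXPTIME-hard.

*Proof.* We use the following NEXPTIME-complete problem [13, Chapter 20]. Given $m$ tiles, horizontal and vertical compatibility relations, a tile $d_0$ and a number $Q$ in binary, can the $Q\times Q$ square be tiled with $d_0$ at the origin?

Let $e=f$ be a C symbol. Take the least $n\geq1$ with $2^n\ge Q$, and put $\ell=2n+m$. In a word of length $\ell$, the first $2n$ bits give an address. The other bits name a tile if exactly one of them is $1$. Below, each use of a frame has new variables.

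*Frames for non-words.* The *head frames* are $A$, $\lambda A.Y$, and $g(Y_1,\dots,Y_j)$ for each $g\in\Sigma$ of arity $j$. The set $\mathcal N_1$ consists of the head frames other than $\lambda A.Y$, and the frames $\lambda A.q$ with $q$ a non-atom head frame. The set $\mathcal N_{j+1}$ consists of

- the head frames other than $\lambda A.Y$;
- $\lambda A.q$, for head frames $q$ not headed by $f$;
- $\lambda A.f(q,q')$, for non-atom head frames $q,q'$;
- $\lambda A.f(B,q)$, for $q\in\mathcal N_j$.

By induction, the instances of the frames in $\mathcal N_j$ are exactly the terms that are not words of length $j$. There are $O(j)$ such frames, each of size $O(j)$.

*Patterns for non-tilings.* Write $\Diamond q=f(q,Y)$ with $Y$ new. By commutativity, $\Diamond^jq$ matches the terms in which some path through $j$ occurrences of $f$ leads from the root to an instance of $q$. Take the following patterns, where $w$ and $w'$ are copies of $w_\ell$.

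1. $\Diamond^jq$, for $0\le j<2n$ and each head frame $q$ not headed by $f$.
2. $\Diamond^{2n}q$, for $q\in\mathcal N_\ell$.
3. $\Diamond^{2n}w$, with the condition that $w$ names no tile, or has the origin as address and names a tile other than $d_0$.
4. $\Diamond^jf(\Diamond^{2n-j-1}w,\Diamond^{2n-j-1}w')$, for $0\le j<2n$. The condition says that the addresses are equal, or that they are adjacent within the square and the tiles are incompatible.

The list has polynomial length. A term avoids patterns 1 and 2 iff it is a complete binary $f$-tree of depth $2n$ with a word at each of its $4^n$ leaves. If it also avoids patterns 3 and 4, the addresses are distinct. Every address then occurs, and the words describe a tiling. Conversely, a tiling gives such a term, with arbitrary tiles outside the square. So the patterns cover all ground terms iff there is no tiling.

*Removing the union.* Repeat patterns until there are $k=2^d$ of them, with $d\ge1$, and call them $P_i=(\varphi_i,p_i)$. Define $\mathrm{box}_i$ and $\Phi$ as in Section 5.2. Property (B) also holds for a C symbol. Let $\mathrm{tree}(q_1,\dots,q_k)$ be the complete binary $f$-tree with these leaves, and put
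$$t=\mathrm{tree}(\Diamond^d\mathrm{box}_1,\dots,\Diamond^d\mathrm{box}_k),\qquad s=\mathrm{tree}(s_1,\dots,s_k).$$
Here $s_1$ is $\Diamond^d\mathrm{box}_0$, with atom-variables in place of the variables introduced by $\Diamond$. Each other $s_j$ is a copy of $\mathrm{tree}(\mathrm{box}_1,\dots,\mathrm{box}_k)$ with new variables. Let $\Psi$ state that $\mathrm{box}_0$ is marked and that the copies of the other boxes are unmarked.

Let $\rho\models\Psi$. If $X\rho\in[\![P_i]\!]$, use commutativity to move $s_1\rho$ to leaf $i$ of the outer tree. At every other leaf $j$, the subtree has an instance of $\mathrm{box}_j$ at depth $d$. Hence $s\rho\in[\![(\Phi,t)]\!]$.

Conversely, a match satisfying $\Phi$ places a marked box with content in some $[\![P_i]\!]$ at depth $2d$. The only marked box at that depth in $s\rho$ is $\mathrm{box}_0\rho$, so $X\rho\in[\![P_i]\!]$.

Thus $[\![(\Psi,s)]\!]\subseteq[\![(\Phi,t)]\!]$ iff there is no tiling. ∎

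This completes the proof of Theorem 10.

## 7 Conclusion and Future Work

Over a finite signature with an associative symbol, generalization with atom-variables has no sound and complete procedure, even if infinite output is allowed. Without associative symbols, subsumption is decidable, although a single commutative symbol makes it coNEXPTIME-complete.

Theorem 10(3) suggests a change of semantics for implementations. One can interpret variables over a signature with an extra free unary symbol, and forbid that symbol in inputs and generalizations. The resulting order is in $\Pi^p_2$ for every combination of free, A, C and AC symbols.

Two questions are not settled here. First, our undecidability proof lists all possible heads of a term, so it does not apply to signatures with infinitely many constants. Second, Theorem 9(3) concerns procedures that are sound also on inputs without an lgg. It does not exclude an algorithm that is correct under the undecidable promise that an lgg exists and may give wrong answers otherwise.

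## References

1. M. Alpuente, S. Escobar, J. Espert, J. Meseguer. A modular order-sorted equational generalization algorithm. *Information and Computation* 235, 2014.
2. A. Baumgartner, T. Kutsia, J. Levy, M. Villaret. Nominal anti-unification. *RTA*, 2015.
3. H. Björklund, W. Martens, T. Schwentick. Optimizing conjunctive queries over trees using schema information. *MFCS*, 2008.
4. J. Bremer, D. D. Freydenberger. Inclusion problems for patterns with a bounded number of variables. *Information and Computation* 220–221, 2012.
5. D. M. Cerna, T. Kutsia. Higher-order pattern generalization modulo equational theories. *Mathematical Structures in Computer Science* 30, 2020.
6. C. David, A. Gheerbrant, L. Libkin, W. Martens. Containment of pattern-based queries over data trees. *ICDT*, 2013.
7. Yu. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13, 1972.
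8. E. Jeandel. The periodic domino problem revisited. *Theoretical Computer Science* 411, 2010.
9. T. Jiang, A. Salomaa, K. Salomaa, S. Yu. Decision problems for patterns. *Journal of Computer and System Sciences* 50, 1995.
10. G. Miklau, D. Suciu. Containment and equivalence for a fragment of XPath. *Journal of the ACM* 51, 2004.
11. D. Nantes-Sobrinho, M. Schmidt-Schauß, A. Baumgartner, T. Kutsia. Generalization problems with atom-variables in languages with binders and equational theories. arXiv:2502.19306, 2025.
12. F. Neven, T. Schwentick, V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Transactions on Computational Logic* 5, 2004.
13. C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.
14. G. D. Plotkin. A note on inductive generalization. *Machine Intelligence* 5, 1970.
15. M. Schmidt-Schauß, D. Nantes-Sobrinho. Nominal anti-unification with atom-variables. *FSCD*, 2022.
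16. M. Schmidt-Schauß, D. Sabel, Y. D. K. Kutz. Nominal unification with atom-variables. *Journal of Symbolic Computation* 90, 2019.
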